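# When Do Symbolic World Models Exist? Limits of Predicate Invention for Bilevel Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel planners and bilevel policies rely on a high-level (HL) symbolic domain and a labelling function that connects it to the low-level (LL) environment. Much work aims to learn this pair, which presumes that a suitable pair exists. We show that it need not exist, even for an arm that lifts blocks and slides one puck on an $n\times n$ table. Take any labelling function, computable or not, that uses $2^{n^{o(1)}}$ facts and changes $n^{o(1)}$ of them per pick-and-place. On a fixed distribution of tasks, HL reasoning of bounded size then has vanishing advantage over guessing whether one slide suffices. Consequently, under downward refinement, almost none of these one-slide tasks has a bounded HL solution. On surfaces with overpasses, arbitrary first-order preconditions for sliding still do not yield an exact model. For corridors we determine exactly when a lifted STRIPS model exists: with an $a\times b$ cross-section, it does if and only if $\min(a,b)\le 2$. All results are unconditional.

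## 1 Introduction

Symbolic abstractions let an embodied agent reason over long horizons without simulating its motions. The BISON system of Chen, Hofmann, Klassen and McIlraith [1] is a recent example. It takes a domain $\mathcal D$ and a labelling function $\mathcal L$, converts LL demonstrations into HL traces, and regresses those traces into rules. Its analysis asks three things of $(\mathcal D,\mathcal L)$:

1. Demonstrations translate into HL action traces.
2. HL solutions can be refined into LL solutions.
3. Each goal fact has an HL solution of bounded size.

The authors list the availability of a useful abstraction as their first limitation, and refer to the literature on learning one.

A learner can only find an abstraction that exists, and non-existence is hard to establish. Showing that the obvious predicates fail is not enough, since predicate invention is designed to add better ones. An invented predicate may describe the entire scene and may store the answer to any geometric question. A lower bound must therefore hold for every labelling function.

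We prove such bounds by viewing an HL state as the memory of a dynamic data structure. Effects write to this memory, while preconditions and regressed goals certify answers from it. Our contributions are as follows.

- We show that on a planar table, no choice of predicates lets a STRIPS domain both track pick-and-place and predict sliding appreciably better than chance (Theorem 1). The three requirements above are therefore incompatible when a pick-and-place takes boundedly many HL actions, even with nondeterministic effects (Corollary 1).
- We show that first-order preconditions for sliding, and hence non-recursive derived predicates, do not give an exact model once paths may pass over each other (Theorem 2).
- We give a decidable, necessary and sufficient condition for corridors of a given cross-section to have an exact lifted STRIPS model, and we construct the predicates when it holds (Theorem 3).

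## 2 Related Work

**Learning Symbolic Abstractions.** Konidaris et al. [2] construct propositional models for a given environment whose skills satisfy subgoal conditions. Silver et al. [3] invent lifted predicates for bilevel planning. SkillWrapper [4] aims at sound and complete lifted models, and proves convergence for data-consistent models from a fixed finite hypothesis class. The generalisation theorems in [1, 5] start from a given domain. Task and motion planners [6] expect some HL plans to be unrefinable. We are not aware of an earlier proof that this difficulty persists under every choice of predicates.

**Expressive Power of Planning Languages.** Nebel [7] and Thiébaux et al. [8] prove that formulas and axioms cannot always be compiled away cheaply. Their compilations translate the initial state in a restricted way. A labelling function has no such restriction and can precompute every axiom, so their arguments do not apply to it.

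**Dynamic Data Structures.** Our proofs build on this area.

- Theorem 1 adapts the chronogram method of Fredman and Saks [9]. Husfeldt and Rauhe [10] extended that method to error-free nondeterministic queries, and Eppstein [11] encoded parity in grid connectivity. We need a distributional form that allows errors of both kinds and gives vanishing advantage, and we prove it directly.
- Theorem 2 uses the permutation layers, bit-reversal schedule and separators of Pătraşcu and Demaine [12]. Pătraşcu and Thorup [13] used these to show that fast updates force queries to read almost linearly many cells. A first-order formula can read every fact, so that bound does not cover it. Our additional step is a many-party cut-and-paste argument that leads to a circuit lower bound.
- The construction in Theorem 3 is a guess-and-check counterpart of the data structures for aperiodic monoids [14] and constant-width mazes [15]. We organise it using local divisors [16].

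## 3 Problem Statement

Logarithms are in base two. Appendix A summarises the notation.

**LL Representation: Lifting and Sliding.** A *roadmap* is a finite graph whose vertices are called *cells*. The $n\times n$ *table* is the square grid. A *scene* places some named blocks and one puck in distinct cells, with the arm in its home pose. A cell is *free* if it holds no block. There are two skills.

- A *lift* picks up a block and places it in any unoccupied cell.
- A *slide* moves the puck to another cell along a path of free cells.

The LL environment may have further states between scenes, with arbitrary continuous dynamics. We assume only that the puck cannot be lifted: it always passes from a cell to an adjacent free cell. A *task* $(s,t)$ asks to bring the puck from scene $s$ to cell $t$. Its HL goal is $\mathit{at}(\mathit{puck},t)$.

**HL Representation: Domains and Labels.** As in [1], a domain $\mathcal D$ has finitely many predicates and action schemata. A schema has a set of precondition atoms and one or more outcomes, each given by add and delete atoms. An HL state is a set of facts, and an HL solution is a policy that reaches the goal with probability one.

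An *abstraction* of a roadmap with a given set of blocks consists of a domain, a finite set of HL objects, and an arbitrary function $\mathcal L$ from LL states to HL states. It is *faithful* if $\mathit{at}(o,c)\in\mathcal L(s)$ holds exactly when $o$ is in cell $c$. We use three parameters:

- $m$ is the number of ground facts.
- $w$ is the largest number of atoms in a schema.
- The *drift* $e$ is an integer $e\ge1$ bounding $|\mathcal L(s)\,\triangle\,\mathcal L(s')|$ for scenes one lift apart.

If every lift has a demonstration that translates into at most $k$ HL actions, we may take $e=kw$.

**Refinement and Exactness.** The nondeterministic downward refinement property (NDRP) of [1] requires that each HL solution $\pi^{\mathrm{hl}}$ have a matching LL solution. Every step of that LL solution must either keep the label or change it to a successor under $\pi^{\mathrm{hl}}$. We also consider models that predict the skills perfectly.

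**Definition 1 (Exact Model).** An *exact model* for a class of roadmaps is a single deterministic domain, together with a faithful abstraction for every roadmap in the class and every set of blocks, such that:

1. the number of HL objects is polynomial in the number of cells;
2. for every scene $s$, the successors of $\mathcal L(s)$ are exactly the labels of the scenes one skill away from $s$.

**Bounded HL Reasoning.** The next definition covers the ways in which a bounded plan or rule can use an HL state.

**Definition 2 (Local Test).** Let $p\ge1$. A property $A$ of HL states is *$p$-local* if every state $\sigma$ satisfying $A$ has a *certificate*: a set of at most $p$ facts such that all states agreeing with $\sigma$ on them satisfy $A$.

**Example 1.** Any disjunction of $p$-local tests is $p$-local, however many disjuncts it has. Hence:

- "Some applicable action adds the goal fact" is $w$-local.
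- "Some rule of priority at most $v$ applies" is $p$-local for a fixed goal and a BISON policy with at most $p$ condition atoms per rule.
- "The goal fact has an HL solution using at most $C$ distinct ground actions" is $(Cw+1)$-local. Whether a given set of $C$ actions suffices depends only on the goal fact and the facts those actions mention.

**Problem Statement Summary.** Given complete freedom in choosing $\mathcal D$ and $\mathcal L$, we ask whether an abstraction can track the skills and predict when they are feasible.

## 4 Existence of Symbolic World Models

We state the results with their main ideas. Full proofs are in Appendix B.

### 4.1 Bounded Reasoning Is No Better than Chance

Call a task on the $n\times n$ table *easy* if one slide solves it. Call it *hard* if every solution moves at least $\log n$ different blocks.

We arrange the blocks in concentric rings, so that a task is easy or hard according to a parity of ring settings. We then perturb the scene at many scales in such a way that different perturbations change disjoint sets of facts. A small certificate survives most of these perturbations, although each one nearly rerandomises the answer.

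**Theorem 1.** *There is an absolute constant $c$ with the following property. For every sufficiently large $n$ there are a set of blocks and a distribution of tasks $(s,t)$ on the $n\times n$ table, easy with probability $1/2$ and hard otherwise, such that*

$$
\Big|\Pr[A_t(\mathcal L(s))\mid \text{easy}]-\Pr[A_t(\mathcal L(s))\mid \text{hard}]\Big|\;\le\; c\,\frac{p\,\log(e\log m)}{\log n}
$$

*for every abstraction with $m\ge n$ facts and drift $e$, and every family $(A_t)$ of $p$-local tests.*

The distribution does not depend on the abstraction, so a learner may know it in full. For fixed $p$, any constant advantage requires $e\log m\ge n^{\Omega(1)}$. Either a single pick-and-place rewrites $n^{\Omega(1)}$ facts, or there are $2^{n^{\Omega(1)}}$ facts in total.

**Corollary 1.** *Suppose a faithful, possibly nondeterministic abstraction satisfies NDRP on every task of this distribution. Then the fraction of easy tasks with an HL solution using at most $C$ ground actions is at most*

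$$c\,(Cw+1)\,\frac{\log(e\log m)}{\log n}.$$

Take a fixed domain, polynomially many objects, and boundedly many HL actions per lift. The fraction is then $O(C\log\log n/\log n)$. For a single goal fact, the $C$-bounded goal independence of [1] supplies a solution with at most $C$ actions. So under NDRP, that hypothesis fails for almost all of these one-slide tasks, whichever labelling function is used.

**Tightness.** The trade-off $p\log(e\log m)=\Omega(\log n)$ for constant advantage is optimal on this distribution when $p\le\log n/\log\log n$. Put the ring settings at the leaves of a tree of depth $p$ and degree $\lceil n^{1/p}\rceil$. At each node, store the parity of the leaves below its left siblings. Every prefix parity is then determined by $O(p)$ facts, and the drift is $O(pn^{1/p})$.

### 4.2 First-Order Preconditions Do Not Suffice

A natural response to Theorem 1 is to let the precondition of a slide quantify over the whole scene. An *exact model with first-order slides* is as in Definition 1, except that schemata may have arbitrary first-order preconditions. Every lift must still be produced by some ordinary STRIPS action.

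**Theorem 2.** *The roadmaps of maximum degree three have no exact model with first-order slides.*

The proof finds polynomially many stages of lifts, each with two alternatives, such that every fact at the end depends on at most one choice. The destination reachable by the puck is sensitive to half of the choices on average. No first-order formula can compute such a function.

Quantified *effects* remove the obstruction, by a known result. Order the edges of the roadmap. Label a scene with the minimum spanning forest of its free cells and the relation "$z$ lies on the forest path from $x$ to $y$". Patnaik and Immerman [17] show that both can be updated by first-order formulas after an edge insertion or deletion. At bounded degree, a lift changes boundedly many edges. These roadmaps, including all tables, therefore have exact models with universally quantified effects and first-order effect conditions.

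### 4.3 An Exact Boundary for Corridors

Let $W$ be a finite graph with vertex set $V$. A *corridor with cross-section $W$* consists of copies of $W$, called *columns*, with corresponding cells of consecutive columns joined.

Describe a stretch of corridor by the word $u=F_1\cdots F_\ell$, where $F_i\subseteq V$ is the set of free cells in column $i$. Let $V$ name the cells of its first column, and let a disjoint copy $V'$ name those of its last. Define $[u]$ as the partition of $V\sqcup V'$ by connectivity through free cells of the stretch, with blocked points as singletons.

Gluing the right side of one partition to the left side of another gives a product with $[uv]=[u][v]$. These partitions and the identity form a finite monoid $M_W$. A finite monoid is *aperiodic* if it contains no nontrivial group. Equivalently, each element satisfies $x^k=x^{k+1}$ for some $k$.

**Theorem 3.** *The corridors with cross-section $W$ have an exact model if and only if $M_W$ is aperiodic. If $W$ is the $a\times b$ grid, this holds if and only if $\min(a,b)\le2$.*

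In particular, tables of any fixed width have exact models in which one STRIPS action certifies a slide of any length. By Theorem 1, no single domain works for all widths.

## 5 Discussion, Limitations, and Conclusion

For a simple manipulation environment, the abstraction assumed by bounded goal regression does not exist. More demonstrations or a stronger predicate generator cannot change this. Some part of the framework has to change: for example, one can allow quantified effects, use HL solutions that grow with the scene, or consult a geometric planner. For corridors, Theorem 3 says exactly when invented predicates alone give an exact model.

**Limitations.** The bounds are asymptotic, the scenes are constructed, and the advantage in Theorem 1 decays slowly. The results do not contradict the theorem or experiments of [1]. They limit prediction by a symbolic model and do not rule out policies that sense reachability afresh at each step. As in [1], the labelling function does not see the goal. Theorem 2 uses non-planar roadmaps and STRIPS lifts. We do not know whether it holds on tables, or when lifts also have first-order preconditions.

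# Appendix

## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $\mathcal D,\ \mathcal L$ | HL domain and labelling function |
| $s,\ t,\ \sigma$ | scene, target cell and HL state |
| $m,\ w,\ e$ | number of facts, atoms per schema and drift |
| $p$ | certificate size of a local test |
| $M_W$ | connectivity monoid of cross-section $W$ |

## B Theory

### B.1 Local Tests and Partial Sums

For $x\in\mathbb Z_g^N$, where $g\ge2$, write $S_j(x)=x_1+\dots+x_j$.

**Lemma 1.** *Let $\lambda$ map $\mathbb Z_g^N$ to HL states over $m$ facts, so that changing one coordinate changes at most $d$ facts. Let $B\ge2$ and $R\ge1$ be integers with $B^R\le N$ and $B\ge 2dR^2\ln(2m+1)$. Let $A_1,\dots,A_N$ be $p$-local. Then, for independent uniform $x$ and $j$,*

$$
\big|\Pr[A_j(\lambda(x))\mid S_j(x)=0]-\Pr[A_j(\lambda(x))\mid S_j(x)\ne0]\big|\le \frac{2g(p+1)}{R}.
$$

*Proof.* **Step 1: disjoint perturbations.** For $r=1,\dots,R$, divide $[N]$ into $B^r$ nonempty intervals of length at most $2N/B^r$. Let $I_r$ be the set of their first elements. Starting with $U_0=\emptyset$, define successively

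$$Z_r=\big(x|_{[N]\setminus I_r},\ U_{r-1},\ \lambda(x)\cap U_{r-1}\big).$$

Draw $y_r$ from the conditional law of $x$ given $Z_r$, using fresh randomness. Put $\Delta_r=\lambda(x)\triangle\lambda(y_r)$ and $U_r=U_{r-1}\cup\Delta_r$. The index $j$ is independent of all these variables.

The vectors $x$ and $y_r$ agree outside $I_r$, and their labels agree on $U_{r-1}$. Thus the sets $\Delta_r$ are pairwise disjoint, $|\Delta_r|\le dB^r$, and $|U_{r-1}|\le2dB^{r-1}$.

**Step 2: some $Z_r$ nearly determines the test.** If $A_j(\lambda(x))$ holds, its certificate meets at most $p$ of the sets $\Delta_r$. Hence $A_j(\lambda(y_r))$ fails for at most $p$ values of $r$. We can therefore fix $r$ with

$$\Pr[A_j(\lambda(x))\wedge\neg A_j(\lambda(y_r))]\le p/R.$$

Let $X$ be the indicator of $A_j(\lambda(x))$, and let $\alpha=\mathbb E[X\mid Z_r,j]$. Given $Z_r$, the vectors $x$ and $y_r$ are independent and identically distributed. The displayed probability therefore equals $\mathbb E[\alpha(1-\alpha)]$, and

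$$\mathbb E|X-\alpha|=2\,\mathbb E[\alpha(1-\alpha)]\le 2p/R. \tag{1}$$

**Step 3: $Z_r$ says little about the answer.** Condition on $x$ outside $I_r$. The $B^r$ sums $S_i(x)$ with $i\in I_r$ are then independent and uniform. Each $S_j(x)$ is a known shift of the sum at the start of its interval.

The remaining part of $Z_r$ takes at most $(2m+1)^{2dB^{r-1}}$ values. Since the $B^r$ sums are independent, its mutual informations with them total at most $2dB^{r-1}\ln(2m+1)$ nats. Each interval contains $j$ with probability at most $2/B^r$. So the expected relative entropy from uniform of the law of $S_j(x)$ given $(Z_r,j)$ is at most $4d\ln(2m+1)/B$.

Let $Y$ be the indicator of $S_j(x)=0$, and let $\beta=\mathbb E[Y\mid Z_r,j]$. By the inequalities of Pinsker and Jensen,

$$\mathbb E|\beta-1/g|\le\sqrt{2d\ln(2m+1)/B}\le 1/R. \tag{2}$$

**Putting the steps together.** Since $\mathbb E[X-\alpha]=0$ and $\mathbb EY=1/g$,

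$$\operatorname{Cov}(X,Y)=\mathbb E[(X-\alpha)(Y-\tfrac12)]+\mathbb E[\alpha(\beta-\tfrac1g)].$$

By (1) and (2), its absolute value is at most $(p+1)/R$. The difference of conditional probabilities in the lemma equals $\operatorname{Cov}(X,Y)/\operatorname{Var}(Y)$, and $\operatorname{Var}(Y)\ge1/(2g)$. ∎

### B.2 Tables

*Proof of Theorem 1.* Let $K=\lceil\log n\rceil$ and $N=\lfloor(n/K-1)/4\rfloor$. For large $n$ we have $N\ge\sqrt n$.

**Step 1: a blueprint.** For $x\in\mathbb Z_2^N$, we define free cells in $\{-2N,\dots,2N\}^2$. For $1\le i\le N$, *ring $i$* is the cycle of cells of maximum norm $2i$. All of its cells are free except two:

$$
(2i,-1),\ (-2i,1)\ \text{ if }x_i=0;\qquad (2i,1),\ (-2i,-1)\ \text{ if }x_i=1.
$$

For $i<N$, two free *links* join ring $i$ to ring $i+1$. They are $(0,\pm(2i+1))$ for odd $i$ and $(\pm(2i+1),0)$ for even $i$. All other cells are blocked. The puck starts at $(2,0)$. The target $t_j$ is $(0,2j)$ for odd $j$ and $(2j,0)$ for even $j$.

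Each ring splits into two arcs. If $x_i=0$, they join east to north and west to south. If $x_i=1$, they join east to south and west to north. Thus the free cells form exactly two components. Each passes from one axis to the other in every ring, changing sign exactly when $x_i=1$. So $t_j$ is in the puck's component if and only if $S_j(x)=0$.

The two components do not touch, even diagonally. Indeed, two diagonally adjacent free cells either flank a corner of a ring, or are a link and a ring cell. They have a common free neighbour in both cases, namely the corner or the ring's cell on the axis.

**Step 2: the scenes.** Replace each blueprint cell by a $K\times K$ patch and fill the rest of the table with blocks. Choose one cell in the corresponding patch for the puck and for each target. The two components are now at distance at least $K+1$. Any path between them visits at least $K$ initially blocked cells. The task is therefore easy if $S_j(x)=0$ and hard otherwise.

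Name the blocks so that changing $x_i$ translates two fixed sets of $K^2$ blocks, one on each side of ring $i$. This defines a scene $s(x)$, and changing one coordinate takes $2K^2$ lifts. The task distribution is $(s(x),t_j)$ for uniform $x$ and $j$.

**Step 3: the bound.** Apply Lemma 1 with $g=2$, $\lambda(x)=\mathcal L(s(x))$, and

$$d=2K^2e,\qquad B=\lceil2dK^2\ln(2m+1)\rceil,\qquad R=\lfloor\log N/\log B\rfloor\le K.$$

As $m\ge n$, we have $\log B=O(\log(e\log m))$. If $R\ge1$, the advantage is at most $4(p+1)/R=O(p\log B/\log n)$. If $R=0$, the claimed bound exceeds one for a suitable $c$. ∎

*Proof of Corollary 1.* We may take $c\ge1$ and assume $Cw<\log n$, since otherwise the bound is at least one. Let $A_t$ say that $\mathit{at}(\mathit{puck},t)$ has an HL solution using at most $C$ ground actions. This test is $(Cw+1)$-local by Example 1.

Suppose it holds on a hard task. NDRP gives an LL solution during which only facts mentioned by those actions change. By faithfulness, each block that moves falsifies its own $\mathit{at}$ fact. So at most $Cw<\log n$ blocks move, contradicting hardness. Hence $\Pr[A_t\mid\text{hard}]=0$, and Theorem 1 gives the claim. ∎

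### B.3 First-Order Slides

The *average sensitivity* of a function $f$ on $\{0,1\}^B$ is $\sum_i\Pr_y[f(y)\ne f(y^{\oplus i})]$, where $y^{\oplus i}$ is $y$ with bit $i$ flipped. We use Boppana's theorem [18]: a Boolean function computed by an unbounded fan-in AND/OR/NOT circuit of fixed depth $\delta$ and size $S$ has average sensitivity $O((\log S)^{\delta-1})$.

*Proof of Theorem 2.* Suppose such a model exists, and let $w$ bound the size of its STRIPS schemata. A STRIPS action *touches* the facts in its precondition and effects.

**Step 1: the roadmap.** Take *rooms* $(i,u)$ for $0\le i\le q$ and $u\in[q]$, and one *hall*. Each is a path of free cells. For each $i\in[q]$, *layer $i$* has a *door* between $(i-1,u)$ and $(i,v)$ for all $u,v$. There is also a door between the hall and each room.

A door is a single cell adjacent to one cell on each side, and different doors use different cells. Add one isolated spare cell. The roadmap has maximum degree three and $O(q^3)$ cells. Hence $m\le q^\kappa$ for large $q$, where the integer $\kappa$ depends only on the model. Set

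$$R=8w(4\kappa+9),\qquad q=B^R,$$

and let the integer $B$ be large.

Initially the puck is in the hall. All doors hold blocks, except those from $(i-1,u)$ to $(i,u)$. To *install* a permutation $\pi$ in an untouched layer, lift the block from door $(u,\pi(u))$ to door $(u,u)$ for each $u\neq\pi(u)$, in increasing order of $u$. This takes at most $q$ lifts.

At times $\tau=0,\dots,q-1$, install an independent uniform permutation in layer $1+\operatorname{rev}(\tau)$, where $\operatorname{rev}$ reverses the $R$ digits of $\tau$ in base $B$. For every scene and lift, fix a STRIPS action producing it. The permutations now determine an HL run.

**Step 2: stages that share few facts.** Consider the complete $B$-ary tree whose leaves are the times in order. An internal node $\nu$ is an interval of $|\nu|$ times, and we call its $B$ children its *stages*. Let $k_\nu(f)$ be the number of these stages that touch fact $f$. Call $f$ *shared* if $k_\nu(f)\ge2$, and put

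$$\operatorname{cost}(\nu)=\sum_{f\text{ shared}}k_\nu(f).$$

For a touched fact $f$, the sum of $\max(k_\nu(f)-1,0)$ over internal nodes is one less than the number of leaves touching $f$. Each leaf touches at most $wq$ facts. Therefore $\sum_\nu\operatorname{cost}(\nu)\le2wq^2$, while $\sum_\nu|\nu|=Rq$.

So some node $\nu$ has expected cost at most $2wJ/R$, where $J=q|\nu|$. Fix the permutations before $\nu$ so that this bound still holds, and let $\sigma_0$ be the HL state when $\nu$ begins. At least half of the choices of permutations within $\nu$ have cost at most $4wJ/R$.

**Step 3: a common interface.** Call a run within $\nu$ *compatible* with a colouring $h$ of the facts by $[B]$ if every fact touched only by stage $i$ has colour $i$, for all $i$. A run touches at most $wJ$ facts. It is thus compatible with a uniform colouring with probability at least $B^{-wJ}=q^{-wJ/R}$. Fix $h$ for which at least a fraction $\frac12q^{-wJ/R}$ of the choices are compatible and have cost at most $4wJ/R$.

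The *interface* of a run lists each shared fact, the stages touching it, and its values before and after each of those stages. Among these runs, the number of interfaces is at most

$$(4mB+1)^{4wJ/R}\le q^{4(\kappa+2)wJ/R}.$$

Hence some set $\mathcal S$ of compatible choices has a common interface and density at least $\frac12q^{-J/8}$. Let $\mathcal S_i$ be its projection onto the permutations of stage $i$. Since $\log q!=(1-o(1))q\log q$, for large $q$ we get

$$\sum_{i=1}^B\log|\mathcal S_i|\ \ge\ \log|\mathcal S|\ \ge\ \tfrac23J\log q. \tag{3}$$

**Step 4: cut and paste.** For each $\xi\in\mathcal S_i$, fix a *source run* in $\mathcal S$ with that projection. Let $a_i(\xi)$ be the action sequence of stage $i$ in that run. We claim that for all $\xi_1\in\mathcal S_1,\dots,\xi_B\in\mathcal S_B$:

- the sequence $a_1(\xi_1)\cdots a_B(\xi_B)$ is applicable in $\sigma_0$;
- it ends in the label of the scene with these permutations installed;
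- the final value of each fact depends on at most one $\xi_i$.

We show by induction on $i$ that when $a_i(\xi_i)$ begins, each fact $f$ that it touches has the same value as at that point of its source run. If $f$ is in the interface, it is touched by exactly the listed stages. Its value is the one listed after the previous such stage, or its value in $\sigma_0$ if there is none. Otherwise $h(f)=i$. Compatibility then implies that no other $a_{i'}(\xi_{i'})$ touches $f$, so $f$ has its value from $\sigma_0$ in both runs.

Each stage is therefore applicable and makes the same changes as in its source run. By exactness, the final state is the label of a scene. By faithfulness, its $\mathit{at}$ facts identify it as the intended scene. Interface facts have fixed final values, and any other fact $f$ depends only on $\xi_{h(f)}$. This proves the claim.

**Step 5: a sensitive destination.** Let $T=|\nu|/B$, and divide the layers into $T$ consecutive *segments* of equal length. By digit reversal, each stage installs exactly one layer in each segment.

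For uniform $\xi_i\in\mathcal S_i$, let $\pi_{i,z}$ be its permutation in segment $z$. There are $BTq=J$ triples $(i,z,u)$. By (3) and subadditivity, the entropy of $\pi_{i,z}(u)$ is at least $\frac23\log q$ on average over these triples.

A variable on $[q]$ whose most likely value has probability $\mu$ has entropy at most $1+(1-\mu)\log q$. Two independent copies of it differ with probability at least $1-\mu$. So if we draw all $\xi_i^0,\xi_i^1\in\mathcal S_i$ independently and uniformly, then for uniform $(i,z,u)$ and large $q$,

$$\Pr[\pi^0_{i,z}(u)\ne\pi^1_{i,z}(u)]\ge\tfrac12. \tag{4}$$

For $y\in\{0,1\}^B$, let $\sigma(y)$ be the final HL state for $\xi_1^{y_1},\dots,\xi_B^{y_B}$. In its scene, let $\Phi_{z,u}(y)\in[q]$ be the room at the end of segment $z$ that is connected to room $u$ at the start of that segment.

Flipping $y_i$ replaces one permutation in the segment. Since the others are bijections, $\Phi_{z,u}$ changes for exactly as many $u$ as there are points where $\pi^0_{i,z}$ and $\pi^1_{i,z}$ differ. By (4), we can fix the samples, $z$ and $u$ so that $\Phi_{z,u}$ has average sensitivity at least $B/2$. Some bit of its binary encoding then has average sensitivity at least $B/(2\lceil\log q\rceil)$.

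**Step 6: a small circuit.** By exactness, $\Phi_{z,u}(y)=v$ holds if and only if some two-action HL plan from $\sigma(y)$ does the following:

1. It moves the block in the hall door of the starting room to the spare cell.
2. It moves the puck into room $v$ at the end of segment $z$.

There are polynomially many pairs of ground actions. Each first-order precondition is a constant-depth, polynomial-size circuit in the facts. By Step 4, each fact of $\sigma(y)$ is a constant, some $y_i$, or its negation. So every bit of $\Phi_{z,u}$ has a circuit of constant depth and size $q^{O(1)}$.

Boppana's theorem now gives $B\le(\log q)^{O(1)}$. This contradicts $B=q^{1/R}$ for large $B$. ∎

### B.4 Corridors

A *local program* is a fixed loop-free program that can guess objects, test facts and equalities, set facts to true or false, branch, and reject. Its variables hold objects or values from fixed finite sets.

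Local programs compile into STRIPS schemata. First add to the labels a static inequality predicate and the complement of each predicate. Up to renaming, a run is determined by its branch and the equalities among its objects, so there are finitely many kinds of accepting run. Create one schema for each consistent kind. Its precondition says that its objects are distinct and records the facts read before being written. Its effects record the last values written, together with their complements. The applicable ground actions then correspond to the accepting runs.

**Lemma 2.** *Let $M$ be a finite aperiodic monoid and $\Sigma\subseteq M\setminus\{1\}$. Using a fixed set of predicates, each word $u\in(\Sigma\cup\{1\})^n$ can be assigned one HL state over the objects $0,\dots,n+1$, so that local programs independent of $n$ can*

- *replace a letter, producing the state assigned to the new word;*
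- *compute any product $u[i,j]=u_i\cdots u_j$, where an empty product is $1$.*

*Each program has an accepting run on every valid input, and all its accepting runs give the correct result.*

*Proof.* The state includes static facts for order, successor and the two endpoints, and unary facts for the letters. We use lexicographic induction on $(|M|,|\Sigma|)$. The case $\Sigma=\emptyset$ is trivial.

Choose $c\in\Sigma$. The *local divisor* [16] is the monoid $M_c=cM\cap Mc$, with product $(xc)\circ(cy)=xcy$ and identity $c$. It is aperiodic because the $k$th power of $xc$ in it is $x^kc$. It is smaller than $M$ because $1\notin cM$: if $cy=1$, then for large $k$ we would have $1=c^ky^k=c^{k+1}y^k=c$.

Call $0$, $n+1$ and the positions holding $c$ *marked*. Store the following, on disjoint sets of predicates:

1. The facts $\mathit{next}(i,i')$ for consecutive marked positions.
2. The encoding of the word $u^\circ$ obtained by replacing each $c$ by $1$. It exists by induction on $|\Sigma|$.
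3. The encoding of a word $v$ over $M_c$, which exists by induction on $|M|$. Here $v_i=c\,u^\circ[i+1,i'-1]\,c$ if $\mathit{next}(i,i')$ holds with $1\le i<i'\le n$. Otherwise $v_i=c$.

All of this is determined by $u$. To find the nearest marked position on either side of a position, guess a $\mathit{next}$ fact and check the order facts.

If $[i,j]$ contains no $c$, then $u[i,j]=u^\circ[i,j]$. Otherwise let $k$ and $l$ be its first and last positions holding $c$. Then

$$u[i,j]=u^\circ[i,k-1]\cdot(v_k\circ\dots\circ v_{l-1})\cdot u^\circ[l+1,j],$$

where the middle factor is $c$ if $k=l$.

Replacing $u_i$ changes at most one letter of $u^\circ$ and at most three $\mathit{next}$ facts. It can change $v$ only at $i$ and at the preceding marked position, and the new values are computed by product queries to $u^\circ$. Both operations make boundedly many calls to local programs, so both are local. ∎

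*Proof of Theorem 3.* **Aperiodic monoids give models.** Label a scene by its $\mathit{at}$ facts, its free cells, and static facts giving object types and the column and $V$-coordinate of each cell. Add the encoding from Lemma 2 of the word $[F_1]\cdots[F_n]$ over $M_W$.

The program for a lift guesses a block, its cell and a destination, and checks that the destination is unoccupied. It updates the position facts and replaces at most two letters.

The program for a slide guesses the puck's cell and a different free cell. Let $i\le j$ be their columns. The products over $[1,i-1]$, $[i,j]$ and $[j+1,n]$ determine whether the two cells are connected. The program moves the puck if they are and rejects otherwise. Compiling the two programs gives an exact model.

**Groups in $M_W$.** We recall the standard description of groups of partitions. A *through-class* is a class meeting both $V$ and $V'$. The *left data* of a partition consist of its restriction to $V$ and the information about which of those classes extend to through-classes. *Right data* are defined symmetrically.

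Multiplication on the right can only coarsen the restriction to $V$. If that restriction is unchanged, it can only remove through-classes. Hence all elements of a group $\Gamma\subseteq M_W$ have the same left data, and likewise the same right data, as its identity $\varepsilon$.

Number the through-classes of $\varepsilon$. An element $\gamma\in\Gamma$ is determined by the permutation $\theta_\gamma$ with which it joins their left parts to their right parts. In any product of two elements of $\Gamma$, the gluing in the middle is the same as in $\varepsilon\varepsilon=\varepsilon$. It thus joins right part $k$ to left part $k$ and merges no two through-classes. So $\theta$ is a faithful action of $\Gamma$.

**Nontrivial groups exclude models.** Suppose $M_W$ is not aperiodic. Choose an element $\gamma$ of prime order $g$ in one of its groups, and a through-class of $\varepsilon=\gamma^g$ that $\gamma$ moves. Let $v\in V$ and $\hat v\in V'$ belong to this class. Then $\gamma^k$ joins $v$ to $\hat v$ exactly when $g$ divides $k$. Otherwise they lie in different through-classes.

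Choose words $u_0,\dots,u_{g-1}$ representing $\varepsilon,\gamma,\dots,\gamma^{g-1}$. Repeating a column does not change the partition, so we may give them a common length $\ell\ge2$.

For $x\in\mathbb Z_g^N$, form a scene from $u_{x_1}\cdots u_{x_N}$, followed by a fully blocked column and $N\ell$ storage columns. Each cell in the first $N\ell$ columns has its own block, which sits either there or in its own storage cell. Changing one coordinate then takes at most $\ell|V|$ lifts. Put the puck at $v$ in the first column, and let $t_j$ be the cell $\hat v$ in column $j\ell$.

Within the first $j\ell$ columns, the puck is connected to $t_j$ exactly when $S_j(x)=0$. Later columns cannot merge two through-classes of this prefix. The reason is that the full word has equally many through-classes, and each of them contains one of the prefix. So the slide to $t_j$ is feasible exactly when $S_j(x)=0$.

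In an exact model, the $w$-local test "some applicable action adds $\mathit{at}(\mathit{puck},t_j)$" would have advantage one. Apply Lemma 1 with $d=w\ell|V|$, $m=N^{O(1)}$, a fixed $R>2g(w+1)$, and $B=\lfloor N^{1/R}\rfloor$. Its hypotheses hold for large $N$, and it bounds the advantage below one. This is a contradiction.

**Grid cross-sections.** Suppose $a\le2$, and project the corridor along that dimension onto a planar strip. Cells with the same projection are equal or adjacent. So different free components have disjoint connected projections. Disjoint connected sets that cross a planar strip meet its two ends in the same order. The left and right data of an element therefore determine how its through-classes are matched, and every group in $M_W$ is trivial. The case $b\le2$ is symmetric.

Suppose $a,b\ge3$. Identify the boundary cycle of a $3\times3$ subgrid with $\mathbb Z_8$, and let $F_k=\{k,k+1,k+4,k+5\}$. The stretch $F_0F_1F_2F_3$ has two components, which make a half turn around each other. In $[F_0F_1F_2F_3]^k$, left point $0$ is joined to right point $0$ exactly when $k$ is even. No two consecutive powers are equal, so $M_W$ is not aperiodic. ∎
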